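# On the Largest Chvátal Rank of a Polytope in the 0,1 Hypercube that Has a Random Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $S\subseteq\{0,1\}^n$, let $\mathrm{rk}(S)$ be the largest Chvátal rank of a polytope in the unit hypercube whose set of 0,1 points is $S$. The maximum of $\mathrm{rk}(S)$ is known to be $\Theta(n^2)$. We prove that $\mathrm{rk}(S)=\Theta(n^{1/3})$ for almost all $S$. More generally, let $S$ contain each 0,1 vector independently with probability $p$, where $Cn2^{-n}\le p\le 1/2$ and $C$ is a large constant. With high probability, $\mathrm{rk}(S)$ equals $\min\{(n/p)^{1/3},\,n\sqrt{\log(1/p)}\}$ up to a factor polylogarithmic in $n$, and up to a constant factor when $p\ge(\log n)^3/n^2$. We also show that a polytope in the hypercube with $K$ infeasible 0,1 vectors has rank $O(K^{1/3})$, which is best possible for $K\le n^3$.

## 1 Introduction

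Let $H_n=[0,1]^n$. Call $f(x)=cx-\beta$ an *integral function* if $c\in\mathbb Z^n$ and $\beta\in\mathbb Z$. The *Chvátal closure* $P'$ of a polytope $P$ consists of the points at which $f\ge0$ for every integral function $f$ that exceeds $-1$ throughout $P$ [4]. Write $P^{(r)}$ for the result of $r$ closure operations. If $P\subseteq H_n$ and $S=P\cap\{0,1\}^n$, the *Chvátal rank* of $P$ is the least $r$ with $P^{(r)}=\mathrm{conv}(S)$. We call the points of $S$ *feasible* and those of $\bar S=\{0,1\}^n\setminus S$ *infeasible*.

The worst case is now understood. After bounds of $O(n^3\log n)$ by Bockmayr, Eisenbrand, Hartmann and Schulz [3] and $O(n^2\log n)$ by Eisenbrand and Schulz [9], Del Pia [6] proved that the rank is $O(n^2)$. This matches an example of Rothvoss and Sanità [13].

Cornuéjols and Lee [5] asked what the set $S$ alone says about the rank. Let $\mathrm{rk}(S)$ be the largest rank of a polytope $P\subseteq H_n$ with feasible set $S$. They showed that it is attained by

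$$Q_S=\{x\in H_n:\ \|x-\bar x\|_1\ge 1/2\ \text{ for all }\bar x\in\bar S\}.$$

They proved $\mathrm{rk}(S)\le4$ when $\bar S$ induces a graph of tree width 2 in the skeleton of $H_n$, and $\mathrm{rk}(S)\le K^2(1+\log_2K)$ when $|\bar S|=K\le n$. Benchetrit, Fiorini, Huynh and Weltge [2] bounded $\mathrm{rk}(S)$ in terms of the dimension of infeasible faces and the size of the coefficients of $\mathrm{conv}(S)$.

These results do not determine $\mathrm{rk}(S)$ for a typical $S$. The volume, the number of facets and the expansion of random 0,1 polytopes have been studied in [7, 1, 10]. Here we treat the Chvátal rank. A *random set of density $p=p(n)$* contains each 0,1 vector independently with probability $p$. We write "w.h.p." for "with probability tending to 1 as $n\to\infty$", use $\log$ for $\log_2$, and put

$$\lambda=-\ln(1-p),\qquad L=\log(1/p).$$

Let $\Delta(S)$ be the least $\Delta$ such that $\mathrm{conv}(S)$ is described by integer inequalities $cx\ge\beta$ with $\|c\|_\infty\le\Delta$.

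**Theorem 1.** *Let $S$ be a random set of density $p\ge(\log n)^3/n^2$, where $\lambda=o(n)$. Then w.h.p. both $\mathrm{rk}(S)$ and $\log\Delta(S)$ are $\Theta((n/\lambda)^{1/3})$. In particular, $\mathrm{rk}(S)=\Theta(n^{1/3})$ for all but a vanishing fraction of the sets $S\subseteq\{0,1\}^n$.*

**Theorem 2.** *There is a constant $C$ with the following property. If $S$ is a random set of density $p$, with $Cn2^{-n}\le p\le(\log n)^3/n^2$, then w.h.p.*

$$\Omega\Big(\frac{n\sqrt L}{\log^{11}n}+L^{3/2}\Big)\ \le\ \mathrm{rk}(S)\ \le\ O\big(n\sqrt{L\log n}+n\log^2n\big).$$

Together, the two theorems give the following picture.

| Density $p$ | $\mathrm{rk}(S)$, w.h.p. |
|---|---|
| constant in $(0,1)$ | $\Theta(n^{1/3})$ |
| $n^{-\alpha}$, fixed $0<\alpha<2$ | $\Theta(n^{(1+\alpha)/3})$ |
| $n^{-\alpha}$, fixed $\alpha\ge2$ | $n^{1+o(1)}$ |
| $2^{-n^\alpha}$, fixed $0<\alpha<1$ | $n^{1+\alpha/2+o(1)}$ |
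| $Cn2^{-n}\le p\le2^{-\Omega(n)}$ | between $\Omega(n^{3/2})$ and $O(n^{3/2}\sqrt{\log n})$ |

At no density does a random set come near the quadratic worst case (Theorem 12). The proof of Theorem 1 also gives the sharp form of the cardinality bound of [5].

**Theorem 3.** *If $|\bar S|\le K$, then $\mathrm{rk}(S)=O(K^{1/3})$. For $1\le K\le n^3$, some set $S$ with $|\bar S|\le K$ has $\mathrm{rk}(S)=\Omega(K^{1/3})$.*

The exponent $1/3$ arises because a random set misses some Hamming ball of radius three on about $(n/\lambda)^{1/3}$ coordinates. Such a ball leaves room for coefficients that are exponential in its dimension. In a sparse set, a facet can carry about $n$ bits of precision. Each bit then costs about $\sqrt L$ rounds, which is the size of a random rounding error at a feasible point near the facet.

Section 2 collects the tools. Section 3 proves Theorems 1 and 3, and Sections 4 and 5 prove Theorem 2.

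## 2 Preliminaries

### 2.1 Notation and two known results

Let $N=\{1,\dots,n\}$. For $J\subseteq N$, let $\chi_J$ be its incidence vector, let $a(J)=a\chi_J$, and let $\bar x^J$ be the 0,1 vector obtained from $\bar x$ by changing the coordinates in $J$. The Euclidean norm is written $|\cdot|$.

The *depth* of an inequality valid for $S$ is the least $r$ such that it is valid for $Q_S^{(r)}$. Complementing variables preserves depth, so we may give any one inequality nonnegative coefficients. We use two known results.

- If $F$ is a face of a rational polytope $P$, then $F'=P'\cap F$ [15].
- $\mathrm{conv}(S)$ is described by inequalities whose hyperplanes are spanned by 0,1 points [2, Section 1].

After complementing, each of these inequalities is either implied by $x\ge0$ or can be written $ax\ge1$, where $a\ge0$ is the unique solution of the equations given by its tight 0,1 points. We call the latter inequalities *spanned*. Every coordinate occurs in a tight point, so $a_i\le1$. The *denominator* of $a$ is the least positive integer $\beta$ with $\beta a\in\mathbb Z^n$. For a spanned inequality, Cramer's rule and Hadamard's inequality give $\beta\le n^{n/2}$.

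### 2.2 Upper bounds on depth

Assume $S\ne\emptyset$, and let $\nu\ge1$ be an integer such that no $\nu$-dimensional face of $H_n$ is disjoint from $S$. Then

$$\text{if }\chi_J\text{ violates a valid inequality with nonnegative coefficients, then }|J|<\nu.\tag{1}$$

The next lemma combines the inductive step of [2, Theorem 1] with the bit scaling of [9].

**Lemma 4.** *If $c\in\mathbb Z^n_+$, $\beta\ge1$ is an integer, and $cx\ge\beta$ is valid for $S$, then its depth is at most $\nu(1+\lceil\log\beta\rceil)$.*

*Proof.* Suppose $\beta=1$. By [2, Lemma 10], a valid inequality $\chi_Ix\ge1$ has depth at most $n+1-|I|$. Take for $I$ the support of $c$ and use (1).

Let $\beta\ge2$. Assume that $Q_S^{(r)}$ satisfies all such inequalities with right-hand side at most $\lceil\beta/2\rceil$. Write $c=2d+\chi_O$ with $d\in\mathbb Z^n_+$. For $J\subseteq O$ with $|J|\le\nu$, the inequality

$$I_J:\qquad(2d+\chi_{O\setminus J})x\ge\beta-|J|$$

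is valid for $S$. We show by downward induction on $|J|$ that it holds on $Q_S^{(r+\nu-|J|)}$. The case $J=\emptyset$ proves the lemma.

Each feasible point dominates a minimal 0,1 solution of $cx\ge\beta$, which has at most $\nu$ ones by (1). So $dx\ge\lceil(\beta-\nu)/2\rceil$ is valid for $S$. This settles $|J|=\nu$.

Let $|J|<\nu$ and $x\in Q_S^{(r+\nu-|J|-1)}$. If $x_i>0$ for some $i\in O\setminus J$, then $I_{J\cup\{i\}}$ shows that the left side of $I_J$ exceeds $\beta-|J|-1$. Otherwise $x$ satisfies $I_J$, because it satisfies the valid inequality $(d+\chi_{O\setminus J})x\ge\lceil(\beta-|J|)/2\rceil$. One more round gives $I_J$. □

A *scale sequence* is a sequence $t_0,t_1,\dots$ with $3^j/2\le t_j\le3^{j+1}/2$. The induction over faces in the next proof follows [9], in the form used by Eisenbrand, Fiorini, Rohwedder and Wei [8, Lemma 9].

**Lemma 5.** *Let $ax\ge1$ be valid for $S$, where $a\ge0$ has denominator $\beta$. Let $W\ge2$ and $r\ge0$ be integers. Suppose that for every $t\ge W$ there are $b(t)\in\mathbb Z^n_+$ and $g(t)\in[1,g]$ with*

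$$|(b(t)-ta)x|\le g(t)+W(ax-1)\qquad\text{for all }x\in Q_S^{(r)}.\tag{2}$$

*Then, for every scale sequence, the depth of $ax\ge1$ is at most*

$$r+O\Big(\nu\log W+\nu g+\sum_{j:\ W\le t_j\le\beta W}g(t_j)\Big).$$

*Proof.* List $W$, the $t_j$ in the sum, and $\beta W$ as $\tau_0\le\dots\le\tau_k$. Then $\tau_j\le9\tau_{j-1}$. For $j<k$, put $b^j=b(\tau_j)$, $g_j=g(\tau_j)$ and $\beta_j=\lceil\tau_j-g_j\rceil$. Put $b^k=\tau_ka$, $g_k=g$ and $\beta_k=\tau_k$. These last data also satisfy (2), since its right side is nonnegative.

Every inequality $b^jx\ge\beta_j$ is valid for $S$, by (2) for $j<k$ and by definition for $j=k$. By Lemma 4, the first one holds after $r_0=r+O(\nu\log W)$ rounds.

Suppose $x\in Q_S^{(r)}$ satisfies inequality $j-1$. Then (2) gives $ax-1\ge-2g_{j-1}/\tau_{j-1}$, and so

$$b^jx\ \ge\ \tau_j+(\tau_j-W)(ax-1)-g_j\ \ge\ \beta_j-h_j,\qquad\text{where }h_j=\lceil18g_{j-1}+g_j\rceil.$$

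Let $h=\max_jh_j$ and $F_J=\{x\in H_n:x_i=1\text{ for }i\in J\}$. We claim that, for $|J|\le\nu$, inequality $j$ holds on $Q_S^{(r(j,J))}\cap F_J$, where

$$r(j,J)=r_0+2(h_1+\dots+h_j)+2h(\nu-|J|).$$

The case $j=k$, $J=\emptyset$ proves the lemma.

We use upward induction on $j$ and downward induction on $|J|$. The claim is clear if $j=0$ or if $\chi_J$ satisfies inequality $j$. Otherwise $\chi_J\notin S$, and $|J|<\nu$ by (1). By induction, after $r(j,J)-2h_j$ rounds we have $b^jx\ge\beta_j-h_j$ on $F_J$, and $b^jx\ge\beta_j$ on every $F_{J\cup\{i\}}$ with $i\notin J$.

Suppose that at this or a later round $u$, the bound $b^jx\ge y$ holds on $Q_S^{(u)}\cap F_J$ for an integer $y<\beta_j$. Let $E$ be the face on which equality holds. On $E$ we have $x_i<1$ for all $i\notin J$. Hence $E'\subseteq\{\chi_J\}$, and so $E'=\emptyset$. Thus $b^jx>y$ on $Q_S^{(u+1)}\cap F_J$, and $b^jx\ge y+1$ on $Q_S^{(u+2)}\cap F_J$. Repeating this $h_j$ times proves the claim. □

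For $\theta\in\mathbb R^s$, let $\varepsilon_\theta(t)$ be the $\ell_\infty$ distance from $t\theta$ to $\mathbb Z^s$.

**Lemma 6.** *Every $\theta\in\mathbb R^s$ has a scale sequence with $\sum_j\sqrt{\varepsilon_\theta(t_j)}=O(s)$.*

*Proof.* Let $t_j$ minimize $\varepsilon_\theta$ on its interval. Suppose that $si+1$ indices $j$ have $\varepsilon_\theta(t_j)\ge2^{-i}$. Partition $\mathbb R^s/\mathbb Z^s$ into $2^{si}$ half-open cubes of side $2^{-i}$. Among the subset sums of the corresponding numbers $3^j$, there are two, $\tau$ and $\tau'$, such that $\tau\theta$ and $\tau'\theta$ lie in the same cube.

If $j$ is the largest index on which the two subsets differ, then $|\tau-\tau'|\in[3^j/2,3^{j+1}/2]$. This contradicts the choice of $t_j$. So the sum is at most $\sum_{i\ge1}si\,2^{-(i-1)/2}=O(s)$. □

With nearest-integer rounding, Lemmas 5 and 6 give the $O(n^2)$ bound due to Del Pia [6]. We use them as tools and claim no priority for them.

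### 2.3 A lower bound on the rank

If $y\in H_n$ is not a 0,1 vector, then $\mathrm{conv}(S\cup\{y\})$ has feasible set $S$. All our lower bounds use polytopes of this form. The next lemma is a variant of [13, Lemma 3].

**Lemma 7.** *Let $x^*\in\mathrm{conv}(S)$, $z\in\mathbb R^n$ and $\gamma,\rho,T>0$. Assume that $x^*+\gamma z\in H_n\setminus\{0,1\}^n$ and that $x^*+\epsilon z\notin\mathrm{conv}(S)$ for all $\epsilon>0$. Assume also that every integral function $f$ that is nonnegative on $S$ and has $D:=f(x^*)-f(x^*+z)\in(0,T]$ satisfies $f(x^*)\ge\min\{\rho,\gamma D\}$. Then*

$$\mathrm{rk}(S)\ge\rho\ln\frac{\gamma T}{\rho+1}.$$

*Proof.* Put $\epsilon_i=\gamma(\rho/(\rho+1))^i$, $y^i=x^*+\epsilon_iz$ and $P=\mathrm{conv}(S\cup\{y^0\})$. Since $\epsilon_i\ge\gamma e^{-i/\rho}$, it suffices to show that $y^i\in P^{(i)}$ and $\epsilon_i\ge(\rho+1)/T$ imply $y^{i+1}\in P^{(i+1)}$.

Let $f>-1$ on $P^{(i)}$ be integral. Then $f\ge0$ on $S$. If $D\le0$ or $(\epsilon_i-\epsilon_{i+1})D\ge1$, then $f(y^{i+1})\ge0$. Otherwise $0<D<(\rho+1)/\epsilon_i\le T$. In that case $\epsilon_{i+1}D\le\min\{\rho,\gamma D\}\le f(x^*)$, and again $f(y^{i+1})\ge0$. □

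## 3 Dense sets

For $\bar x\in\{0,1\}^n$, $A\subseteq B\subseteq N$ and $0\le d\le n$, we call

$$\{\bar x^X:\ X\subseteq B,\ |X|\le d,\ |X\setminus A|\le2\}$$

a *block*. Faces, and Hamming balls inside faces, are blocks with $A=B$. There are at most $(n+1)6^n$ blocks.

In Sections 3.1 and 3.2, assume that $S$ and $\bar S$ are nonempty, and let $\kappa$ be the largest size of a block contained in $\bar S$. We may take $\nu=1+\lfloor\log\kappa\rfloor$.

### 3.1 The size of the coefficients

**Lemma 8.** *If a spanned inequality $ax\ge1$ is valid for $S$, then its denominator $\beta$ satisfies $\log\beta=O(\kappa^{1/3})$.*

*Proof.* Put $k=\kappa^{1/3}$. Let $v_1<v_2<\cdots$ be the distinct positive entries of $a$. A coordinate with entry $v_u$ has *level* $u$. Fix one representative coordinate for each level. A *tight set* is a subset $X$ of the support of $a$ with $a(X)=1$. Tight sets have two properties.

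(i) *If a tight set has three elements of levels $i\le j\le j'$, then $ij^2=O(k^3)$.*

We may assume $j\ge4$. Let $B$ consist of the representatives of levels below $j$, and let $A\subseteq B$ consist of those of level at most $i$. Every point of the resulting block with $\bar x=0$ and $d=3$ has $ax<v_i+v_j+v_{j'}\le1$. This block has at least $|A|\binom{j-2}2/3=\Omega(ij^2)$ points.

(ii) *For $1\le s=O(k)$, a tight set has $O(k/s)$ elements of level at least $s$.*

This is clear if there are at most three. Otherwise every set of at most four representatives of levels below $s$ violates the inequality. Then $\binom{s-1}4\le k^3$, so $s=O(k^{3/4})$. By (1), a tight set has at most $\nu=O(k^{1/4})=O(k/s)$ elements.

By (i), there is an integer $k_1=O(k)$ such that each tight set has at most two elements of level above $k_1$. Call these levels *heavy* and the others *light*.

Introduce an unknown $y_u$ for each light level and two unknowns $y_u^+,y_u^-$ for each heavy level. For a tight set $X$, let $y(X)$ be the sum of the unknowns of its light elements, with multiplicity. Impose the following equations.

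- If $X$ has no heavy element: $y(X)=1$.
- If it has one, of level $u$: $y(X)+y_u^+=1$ and $y(X)-y_u^-=1$.
- If it has two, of levels $u\le w$: $y(X)+y_u^+-y_w^-=1$ and $y(X)+y_w^+-y_u^-=1$.

This system has the solution $y_u=v_u$, $y_u^\pm=\pm v_u$. Averaging the paired equations and using that $ax\ge1$ is spanned, we see that every solution has $y_u=v_u$ on light levels and $(y_u^+-y_u^-)/2=v_u$ on heavy levels. Let $M$ be a nonsingular submatrix of largest order. Setting the omitted unknowns to zero gives a solution, so $\beta$ divides $2\det M$.

The heavy columns of $M$ form the reduced incidence matrix of a digraph $\Gamma$. Its arcs are the rows of $M$. Its nodes are the heavy columns of $M$ and a root, which supplies any missing ends of arcs. Since these columns are independent, $\Gamma$ is connected. Its cycle space has dimension equal to the number of light columns, which is at most $k_1$.

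Expand $\det M$ along the light columns. Each remaining minor is $\pm1$ if the remaining arcs form a spanning tree, and $0$ otherwise. Light entries in rows that are bridges of $\Gamma$ therefore contribute nothing. Hence

$$|\det M|\le\prod_u(1+\omega_u),$$

where $\omega_u$ is the sum of light column $u$ over the non-bridge rows, and $\omega_u=0$ if there is no such column.

In the subgraph formed by the non-bridge arcs, all degrees are at least 2, and the degrees exceed 2 by at most $2k_1$ in total. So any $q$ nodes meet at most $2q+2k_1$ non-bridge arcs.

By (i), an arc with a light entry of level at least $s$ meets the root or a node of level $O(k^{3/2}s^{-1/2})$. For $s\le k_1$, there are thus $O(k(k/s)^{1/2})$ such non-bridge arcs. By (ii), $\sum_{s\le u<2s}\omega_u=O(k(k/s)^{3/2})$. The inequality of arithmetic and geometric means now gives

$$\log|\det M|\le\sum_{s\in\{1,2,4,\dots\},\ s\le k_1}s\log\big(1+O((k/s)^{5/2})\big)=O(k).\qquad\square$$

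### 3.2 Implication for the Chvátal rank

**Lemma 9.** *A valid inequality $ax\ge1$, where $a\ge0$ has denominator $\beta$, has depth $O(\kappa^{2/7}+\log\beta)$. Consequently $\mathrm{rk}(S)=O(\kappa^{1/3})$.*

*Proof.* Let $\theta\in\mathbb R^s$ list the entries of $a$ smaller than $1/7$. Every set of at most seven of these coordinates violates the inequality, so $s=O(\kappa^{1/7})$. Let $b(t)$ be an integer vector nearest to $ta$. For $x\in H_n$, the other coordinates of $x$ sum to at most $7ax$. Therefore

$$|(b(t)-ta)x|\le s\,\varepsilon_\theta(t)+4ax.$$

This is (2) with $r=0$, $W=4$ and $g(t)=4+s\varepsilon_\theta(t)$. Lemmas 5 and 6 bound the depth by $O(\nu(1+s)+s^2+\log\beta)$. The last statement follows from Lemma 8. □

### 3.3 A small obstruction

The weights below are similar in spirit to those of [2, Proposition 7].

**Lemma 10.** *Let $m=8q+4$, where $q\ge0$ is an integer. There are disjoint sets $U,V\subseteq\{0,1\}^m$ with $|U|\le m$ and $|V|\le m^3$ that have the following property. If, in some $m$-dimensional face of $H_n$, all points of $U$ are feasible and all points of $V$ are infeasible, then $\mathrm{rk}(S)>q$.*

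*Proof.* Name the unit vectors $u_j,v_j$ for $0\le j\le4q+1$, and put $s_j=u_j+v_j$. Let $U$ consist of $s_j+u_{j+1}$ and $s_j+v_{j+1}$ for $0\le j\le4q$.

Give $u_j$ and $v_j$ the weight $R+(-2)^j$, where $R=2^{4q+3}$. Every point of $U$ has weight $3R$. Let $V$ be the set of 0,1 points of smaller weight. All weights are at least $3R/4$, so the points of $V$ have at most three ones.

Let $F=\mathrm{conv}(U)$. For $0\le j\le 4q$, put $w_j=s_j+s_{j+1}/2\in F$ and $z_j=(-1)^j(s_{j+1}-s_j)$. Then $z_{j+1}-2z_j=\pm2(w_{j+1}-w_j)$, and hence

$$z_{j+4}-16z_j\in30(F-F).$$

Let $P$ be the convex hull of $S$ and the point $w_{4q}+z_{4q}/4=\frac34(s_{4q}+s_{4q+1})$. We claim that $P^{(i)}$ meets $F+z_{4q-4i}/4$ for $0\le i\le q$.

Suppose that $y=w+z_{j+4}/4\in P^{(i)}$ with $w\in F$. Write $y=w+4z_j+7.5(x-x')$ with $x,x'\in F$, and put $w'=(w+7.5x)/8.5\in F$. Let $f>-1$ on $P^{(i)}$ be integral, and let the integer $D$ be the value of its linear part at $z_j$. Note that $f\ge0$ on $F$. If $D\ge0$, then $f(w'+z_j/4)\ge0$. If $D\le-1$, then

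$$8.5f(w')+4D\ge f(y)>-1\ge D,$$

so $f(w')>-3D/8.5\ge-D/4$. Thus $w'+z_j/4\in P^{(i+1)}$, which proves the claim.

The vector $z_0$ has weight $-6$. The point found in $P^{(q)}$ therefore lies in the face and has weight below $3R$, so it is outside $\mathrm{conv}(S)$. □

**Corollary 11.** *Let $S$ be a random set of density $p$, and suppose $\mu:=\min\{(n/\lambda)^{1/3},\,n/\log(2/p)\}\to\infty$. Then w.h.p. $\mathrm{rk}(S)=\Omega(\mu)$.*

*Proof.* Take the largest $m=8q+4\le\mu/20$. A given face satisfies the hypothesis of Lemma 10 with probability at least $p^me^{-\lambda m^3}\ge2^{-n/10}$. There are $2^{n-m}\ge2^{n/2}$ disjoint parallel faces, and they are independent. □

*Proof of Theorem 1.* The probability that some block of size greater than $2n/\lambda$ is infeasible is at most $(n+1)6^ne^{-2n}=o(1)$. So w.h.p. $\kappa\le2n/\lambda$, and Lemmas 8 and 9 give both upper bounds. In the stated range $(n/\lambda)^{1/3}\le n/\log n$, so Corollary 11 gives the lower bound on $\mathrm{rk}(S)$.

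By (1), a valid inequality with coefficients in $[0,\Delta]$ has right-hand side at most $\nu\Delta$. Lemma 9 therefore gives $\mathrm{rk}(S)=O((n/\lambda)^{2/7}+\log\Delta(S))$. Since $n/\lambda\to\infty$, the lower bound on $\log\Delta(S)$ follows. The last statement is the case $p=1/2$. □

*Proof of Theorem 3.* If $S=\emptyset$, the rank is at most $n$ by [3]. If $\bar S=\emptyset$, it is $0$. Otherwise apply Lemma 9 with $\kappa\le K$. For the lower bound, let $\bar S$ be the set $V$ of Lemma 10 for the largest $m=8q+4\le K^{1/3}$. If $K<64$, take a single infeasible point. □

## 4 An upper bound for sparse sets

**Theorem 12.** *For a random set of any density $p>0$, w.h.p.*

$$\mathrm{rk}(S)=O\big(n\sqrt{\nu\log n}+n\log^2n\big),\qquad\text{where }\nu=\min\{n,\lceil\log(n^2/p)\rceil\}.$$

*Proof.* We may assume $S\ne\emptyset$. At most $2^{n^2}$ sets $T\subseteq\{0,1\}^n$ are cut out by half-spaces, by the usual count of regions in a hyperplane arrangement. By a union bound and Chernoff's inequality, w.h.p. every such $T$ has the following two properties.

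- If $p|T|\ge n^2$, then $T$ meets $S$.
- If $p|T|\le(n+1)n^2$, then $|T\cap S|\le n^4$.

In particular, every $\nu$-dimensional face meets $S$.

Fix a spanned valid inequality $ax\ge1$. Call $x\in S$ *near* if $ax\le1+1/(2n)$. A 0,1 point with $1\le ax\le1+1/(2n)$ becomes a violating point when its coordinate of largest weight is removed, since that weight is at least $1/n$.

This has two consequences. By (1), near points have at most $\nu$ ones. Also, the half-space $ax\le1+1/(2n)$ contains at most $n+1$ times as many 0,1 points as the half-space $ax<1$. So there are at most $n^4$ near points.

Round each entry of $ta$ independently up or down, without bias. Each error is smaller than 1 in absolute value and has variance at most $\varepsilon_a(t)$. By Bernstein's inequality and a union bound, some outcome $b(t)$ satisfies $|(b(t)-ta)x|\le g_0(t)$ at every near point, where

$$g_0(t)=O\Big(\sqrt{\nu\,\varepsilon_a(t)\log n}+\log n\Big).$$

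At any other feasible point the error is at most $n$. With $W=2n^2$, the two inequalities

$$\pm(b(t)-ta)x\le g_0(t)+W(ax-1)$$

are therefore valid for $S$.

Write either of them as $ux\ge u_0$, so that $\|u\|_\infty\le W+1$. Put $c=\lfloor nu\rfloor$. Then $cx\ge\lceil nu_0-n\rceil$ is valid for $S$ and implies $ux\ge u_0-1$ on $H_n$. After complementing variables, its right-hand side is at most $\|c\|_1=O(n^4)$. By Lemma 4 its depth is at most $r=O(\nu\log n)$.

Hence (2) holds with $g(t)=g_0(t)+1$. Since $\beta\le n^{n/2}$, the sum in Lemma 5 has $O(n\log n)$ terms. Apply that lemma with the scale sequence given by Lemma 6 for $\theta=a$. □

## 5 Lower bounds for sparse sets

We repeatedly count integer points by volume. The number of points of $\mathbb Z^m$ in a ball is at most the volume of that ball enlarged by $[-\frac12,\frac12]^m$. In particular, an $\ell_1$ ball of radius $Rm$ contains at most $(2e(R+\frac12))^m$ of them.

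### 5.1 A face with linearly many feasible points

**Theorem 13.** *There is a constant $C$ such that, for a random set of density $p$ with $Cn2^{-n}\le p\le1/n$, w.h.p. $\mathrm{rk}(S)=\Omega(L^{3/2})$.*

Let $x^1,\dots,x^M$ be independent uniform points of $\{0,1\}^m$, where $M\ge m$. Let $o$ be the center of $H_m$ and put $\xi^j=2(x^j-o)$. By the standard bound on the norm of a random sign matrix, there is an absolute constant $C_1$ such that, with probability tending to 1,

$$\sum_j(u\xi^j)^2\le C_1^2M|u|^2\qquad\text{for all }u\in\mathbb R^m.\tag{3}$$

The next proof adapts the least common denominator method of Rudelson and Vershynin [14].

**Lemma 14.** *Fix $C_0\ge1$ and $0<\eta<1$, and let $m\le M\le5C_0m$. There is $\alpha=\alpha(C_0,\eta)>0$ such that, with probability tending to 1 as $m\to\infty$,*

$$\sum_{j\in I}|bx^j-y|>\alpha m^{3/2}$$

*for all sets $I$ of $m$ indices, all $y\in\mathbb R$, and all nonzero $b\in\mathbb Z^m$ with $|b|\le e^{\alpha^2m}$ and $\|b\|_1\ge\eta\sqrt m\,|b|$.*

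*Proof.* Take $\alpha\le\eta^2/128$. Below, $C$ denotes constants that depend on $C_0$ and $\eta$ but not on $\alpha$. Call $b\in\mathbb Z^m$ *reducible* if some $\tau\in(0,1/2]$ satisfies $\tau|b|\ge\eta\sqrt m/8$ and $\mathrm{dist}(\tau b,\mathbb Z^m)\le\alpha\sqrt m$.

Suppose that (3) holds and that $(b,y,I)$ is a counterexample. Then $|b|\ge\eta\sqrt m$, because $|b|^2\ge\|b\|_1$. While the vector is reducible, replace it by an integer vector nearest to the corresponding multiple. Each step multiplies the norm by at most $3/4$. We end with an irreducible vector $b'=\tau b+e$, where

$$0<\tau\le1,\qquad|e|\le2\alpha\sqrt m,\qquad|b'|\ge\eta\sqrt m/16.$$

Thus $|e|\le\eta|b'|/4$, which gives $\|b'\|_1\ge\eta\sqrt m\,|b'|/2$. Let $y'$ be an integer nearest to $\tau y+e\cdot o$. By (3) and the Cauchy–Schwarz inequality,

$$\sum_{j\in I}|b'x^j-y'|\le C\alpha m^{3/2}.\tag{4}$$

In particular $|y'|\le e^m$ for large $m$.

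Now fix an irreducible $b'$ with these norm bounds. For a uniform 0,1 point $x$ and any integer $s$, Fourier inversion gives

$$\Pr(b'x=s)\le\int_{-1/2}^{1/2}\prod_i|\cos(\pi\tau b'_i)|\,d\tau\le\int_{-1/2}^{1/2}\exp\big(-2\,\mathrm{dist}(\tau b',\mathbb Z^m)^2\big)\,d\tau.$$

Where $|\tau||b'|\ge\eta\sqrt m/8$, the integrand is at most $\exp(-2\alpha^2m)\le1/|b'|$.

For the remaining $\tau$, consider the entries with $|b'_i|\le4|b'|/(\eta\sqrt m)$. They satisfy $|\tau b'_i|\le1/2$. The larger entries contribute at most $\eta\sqrt m\,|b'|/4$ to $\|b'\|_1$, so the small entries have Euclidean norm at least $\eta|b'|/4$. Hence $\mathrm{dist}(\tau b',\mathbb Z^m)\ge\eta|\tau||b'|/4$. Altogether, $\Pr(b'x=s)\le C/|b'|$.

For $R\le|b'|<2R$ and fixed $y'$ and $I$, event (4) therefore has probability at most $(C\alpha\sqrt m/R)^m$. When $R\ge\eta\sqrt m/16$, there are at most $(CR/\sqrt m)^m$ such vectors $b'$. There are at most $C^m$ choices of $I$, $y'$ and the dyadic range. The total probability is at most $(C\alpha)^m$, which tends to 0 if $\alpha$ is small. □

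*Proof of Theorem 13.* Let $C_0$ be a large constant and let $C=2C_0$. Take the least $m\ge1$ with $p2^m\ge2C_0m$. Then $L\le m\le n$ and $p2^m\le4C_0m$. W.h.p. a fixed $m$-dimensional face contains $M\in[C_0m,5C_0m]$ feasible points. Given $M$, we may treat them as independent uniform points $x^1,\dots,x^M$, since $M^2=o(2^m)$. Let $K$ be their convex hull.

We first show that w.h.p. every unit vector $u$ has $u\xi^j\le-1/4$ for some $j$. For fixed $u$, the Paley–Zygmund inequality gives $\Pr(u\xi^j\le-1/2)\ge3/32$. So at least $M/12$ indices satisfy $u\xi^j\le-1/2$, except with probability $e^{-\Omega(M)}$. If $C_0$ is large, this holds throughout a net of the sphere of mesh $1/(14C_1)$. By (3), passing from a unit vector to its nearest net point changes fewer than $M/12$ of the values by $1/4$ or more. The assertion follows.

Thus $o$ is interior to $K$, and every affine function $f\ge0$ on $K$ with linear part $b$ satisfies

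$$f(o)\ge|b|/8.\tag{5}$$

Spencer's theorem [16] says that for $M$ linear forms in at most $M$ variables, with coefficients in $[-1,1]$, some sign vector makes every form $O(\sqrt M)$ in absolute value. Let $\zeta$ be such a sign vector for $\xi^1,\dots,\xi^M$. The ray from $o$ in direction $\zeta$ leaves $K$ at a point $w$ with $\zeta(w-o)=O(\sqrt M)$. Hence $\|w-o\|_\infty\le C_2/\sqrt m$ for a constant $C_2\ge1$.

Choose a facet of $K$ containing $w$, and $m$ points $x^j$, $j\in I$, on it. Put

$$x^*=\frac12\Big(w+\frac1m\sum_{j\in I}x^j\Big),\qquad z=x^*-o.$$

Take $\alpha$ from Lemma 14 with $\eta=1/(16C_2)$, and set

$$\gamma=\frac1{16\sqrt m},\qquad\rho=\frac{\alpha\sqrt m}2,\qquad T=\frac{e^{\alpha^2m}}{16}.$$

For large $m$, the point $x^*+\gamma z$ is in the relative interior of the chosen face of $H_n$. Also $x^*+\epsilon z\notin K$ for $\epsilon>0$. It remains to check the last hypothesis of Lemma 7.

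Suppose $f(x^*)<\min\{\rho,\gamma D\}$ with $0<D\le T$, and let $b\ne0$ be the linear part of $f$ on the face. Since $D\le\sqrt m\,|b|/2$, we have $f(w)\le2f(x^*)<|b|/16$. By (5),

$$C_2\|b\|_1/\sqrt m\ \ge\ f(o)-f(w)\ \ge\ |b|/16.$$

Also $|b|\le8f(o)=8(D+f(x^*))\le e^{\alpha^2m}$. But $\sum_{j\in I}|f(x^j)|\le2mf(x^*)<\alpha m^{3/2}$, which contradicts Lemma 14. Lemma 7 now gives $\mathrm{rk}(S)=\Omega(m^{3/2})$. □

### 5.2 Intermediate densities

Theorem 13 uses only about $L$ coordinates. To use nearly all $n$, we look for feasible points on the boundary of an otherwise infeasible Hamming ball.

**Theorem 15.** *For a random set with $\log^7n\le L\le n/\log^3n$, w.h.p. $\mathrm{rk}(S)=\Omega(n\sqrt L/\log^6n)$.*

In the next three lemmas, $m$ is sufficiently large, $\log^5m\le d\le m/4$, and

$$k=\lceil8\log m\rceil,\qquad\ell=\lceil2\log m\rceil,\qquad T=2^{m/(2k)}.$$

The first proof uses Odlyzko's bound on the probability of lying in a subspace [12]. It also uses a device of Nguyen and Wood [11], which is to follow only the primes that divide a minor already exposed.

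**Lemma 16.** *Let $X$ be an $m\times m$ matrix whose rows are independent uniform 0,1 vectors with $d$ ones. With probability at least $(6m)^{-m}$, we have $|\det X|\ge(\sqrt d/14)^m$, and $X$ has rank at least $m-k-1$ modulo every prime.*

*Proof.* Put $r=\lfloor m/\log m\rfloor$ and $s=\lceil k^2m/d\rceil$, so that $s\log m=o(r)$. A nonzero minor of $X$ has absolute value at most $m^m$, and so has at most $m^2$ prime factors.

*Step 1. With probability $1-o(1)$, modulo every prime, each nonzero vector in the kernel of the first $3r$ rows has support larger than $s$.*

A row meets a given set of $u\le m/(2d)$ columns exactly once with probability at least $ud/m-(ud/m)^2\ge ud/(2m)$. Since $\sum_{u\ge1}m^ue^{-rud/(2m)}=o(1)$, we may assume that each such nonempty set is met exactly once by one of the first $r$ rows. Then, over every field, nonzero kernel vectors have support larger than $m/(2d)$.

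Let $v$ have support of size in $(m/(2d),s]$. Generate a new row $x$ by choosing $d$ random disjoint ordered pairs and then one element of each pair. With probability at least $1/3$, the first element of some pair is in the support. Its partner is outside the support with conditional probability at least $3/4$. In that event, at least one of the two choices in this pair gives $vx\ne0$. So $\Pr(vx\ne0)\ge1/8$.

Fix a field and a set $J$ of $s$ columns. While the space of kernel vectors supported in $J$ is nonzero, each new row lowers its dimension with probability at least $1/8$. So $r$ further rows reduce it to zero, except with probability $e^{-\Omega(r)}$.

Apply this over $\mathbb Q$ to rows $r+1,\dots,2r$, obtaining a nonzero $s\times s$ minor in the columns $J$. Then apply it to rows $2r+1,\dots,3r$ modulo each prime factor of that minor. A union bound over at most $m^s$ sets $J$ completes Step 1.

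*Step 2. Let $V$ be a subspace of $\mathbb F^m$, for a field $\mathbb F$. Suppose that $\dim V\ge m/2$, or that $\dim V\ge k$ and all nonzero vectors of $V$ have support larger than $s$. Then a random row is orthogonal to $V$ with probability at most $m^{-6}$.*

At the cost of a factor $m+1$, we may replace the row by one with independent entries of mean $d/m$. Generate it by placing fair bits on a random set $I$ of density $2d/m$. Given $I$, the probability is at most $2^{-j}$, where $j$ is the dimension of the projection of $V$ onto $I$. Indeed, orthogonality determines $j$ of the bits from the others.

In the first case, $V$ projects onto some set of at least $m/2$ coordinates surjectively. The probability is thus at most $(1-d/m)^{m/2}$.

In the second case, couple $I$ so that it contains $k$ independent sets of density $2d/(km)$, and expose these in turn. While the projection has dimension below $k$, some nonzero vector of $V$ vanishes on the exposed sets. The next set meets its support, and so raises the dimension, with probability at least $1-e^{-2k}$. The probability is thus at most $2^{-k}+ke^{-2k}\le2m^{-8}$. Both bounds suffice.

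*Step 3. Conclusion.* Call a row *safe* if it avoids the span of the preceding rows over $\mathbb Q$, and also modulo each prime for which those rows are dependent. If the preceding rows are safe, there are at most $m^2$ such primes. If the first $m-k$ rows are safe, then modulo any prime at most one of them fails to raise the rank.

By Steps 1 and 2, with probability at least $1/2$ the first $3r$ rows are safe and satisfy the conclusion of Step 1.

A random row $x$ has $\mathbb E[xx^\top]\succeq\frac d{2m}\mathrm{Id}$. So the squared distance of row $j+1$ from the real span of its predecessors has mean at least $d(m-j)/(2m)$. It never exceeds $d$, so it is at least $d(m-j)/(4m)$ with probability at least $1/(4m)$.

By Step 2, each row after the first $3r$ therefore has conditional probability at least $1/(5m)$ of achieving this distance and, if $j<m-k$, of being safe. The first $3r$ rows have Gram determinant at least 1. With $m'=m-3r$, we get

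$$(\det X)^2\ge\Big(\frac d{4m}\Big)^{m'}m'!\ \ge\ \Big(\frac d{22}\Big)^{m'}\ge\ \Big(\frac d{176}\Big)^m,$$

where the last step uses $d^{3r}\le8^m$. This happens with probability at least $\frac12(5m)^{-m}\ge(6m)^{-m}$. □

Call $X$ *good* if it has the two properties in Lemma 16.

**Lemma 17.** *For every good $X$, there is $h\in\{0,\dots,2^\ell-1\}^m$ such that*

$$\|Xb+th-y\mathbf 1\|_1>m\sqrt d/1000$$

*for all $b\in\mathbb Z^m$, $y\in\mathbb Z$ and $t\in2^{-\ell}\mathbb Z$ with $1\le|t|\le T$.*

*Proof.* The group $G=\mathbb Z^m/X\mathbb Z^m$ has order at least $(\sqrt d/14)^m$ and is generated by $k+1$ elements. Since $X\mathbf 1=d\mathbf 1$, we may assume $0\le y<d$. This leaves at most $2^m$ pairs $(t,y)$. Fix one, and call an integer vector $h$ *bad* if the inequality fails for some $b$.

By Dirichlet's theorem there are integers $1\le q\le d$ and $a$ with $|qt-a|\le1/d$. Then $0<|a|\le2dT$. So multiplication by $a$ on $G$ has a kernel of size at most $|a|^{k+1}\le2^m$.

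Let $h'\in X[0,1)^m$ represent a uniform element of $G$. Its entries lie in $[0,d]$. Independently, let $h^0$ be a uniform integer vector in $[-2^\ell,2^\ell)^m$. Since $d^2\le2^\ell$, the vector $h^0+qh'$ takes each value in $\{0,\dots,2^\ell-1\}^m$ with probability $2^{-(\ell+1)m}$. Hence the fraction of bad vectors in that box is at most $2^m\Pr(h^0+qh'\text{ is bad})$.

Condition on $h^0$. If $h^0+qh'$ is bad, then the class of $ah'$ in $G$ contains a vector within $\ell_1$ distance $m(1+\sqrt d/1000)$ of $y\mathbf 1-th^0$. There are at most $(6\sqrt d/1000)^m$ such classes, and each has probability at most $2^m/|G|$.

Summing over $(t,y)$, the fraction of excluded vectors $h$ is at most $(8\cdot6\cdot14/1000)^m<1$. □

For each good $X$, fix such an $h$. We define a set $S_X$ of 0,1 points on $m$ *main* coordinates and $3\ell+3$ *auxiliary* coordinates $u_i,u_i',w_i$, where $0\le i\le\ell$. It has two kinds of points.

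- There are $m$ *row points*. The $j$th has row $j$ of $X$ on the main coordinates, the binary digits of $h_j$ on $u_0,\dots,u_{\ell-1}$, and zeros elsewhere.
- There are $3\ell+2$ *link points*. All have the same fixed vector $x^0$ with $d$ ones on the main coordinates. Their auxiliary supports are $\{w_i,u_i\}$ and $\{w_i,u_i'\}$ for $0\le i\le\ell$, and $\{w_i,u_{i-1},u'_{i-1}\}$ for $1\le i\le\ell$.

Let $Z$ be the set of all 0,1 points on these coordinates that have at most $d$ ones among the main coordinates.

**Lemma 18.** *Suppose that $S\cap Z=S_X$ in some face of $H_n$ of dimension $m+3\ell+3$, for a good $X$. Then $\mathrm{rk}(S)=\Omega(m\sqrt d/\log^3m)$.*

*Proof.* The points of $S_X$ are exactly the feasible points of this face that minimize the sum of the main coordinates. So $\mathrm{conv}(S_X)$ is a face of $\mathrm{conv}(S)$.

Let $x^*$ be the midpoint of the barycenter of the row points and the barycenter of the link points. Let $z$ be the unit vector of $u_\ell$, and let $\gamma=2^{-\ell}/(2m)$. Then $x^*+\gamma z\in H_n\setminus\{0,1\}^n$.

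Put $\theta=X^{-1}h$. Consider the linear function with coefficients $-\theta$ on the main coordinates, $2^i$ on $u_i$ and $u_i'$, and $\theta x^0-2^i$ on $w_i$. It vanishes on $S_X$ but not at $z$. Moving along $z$ leaves the sum of the main coordinates unchanged. Hence $x^*+\epsilon z\notin\mathrm{conv}(S)$ for $\epsilon>0$.

Let $f$ and $D\in(0,T]$ be as in Lemma 7. On the face, let $b$ be the vector of main coefficients of $f$, let $g_i$ be the coefficient of $u_i$, and let $-y$ be the constant term. Put $t=g_\ell/2^\ell=-D/2^\ell$.

At every link point, $0\le f\le\sigma:=2(3\ell+2)f(x^*)$. Comparing link points that share a coordinate $w_i$ gives $|g_i-2g_{i-1}|\le2\sigma$. Downward induction on $i$ then gives

$$|g_i-2^it|\le2\sigma\qquad(0\le i\le\ell).\tag{6}$$

Suppose $|t|<1$. Then $f(x^*)>0$, since otherwise (6) would make $t=g_0$ a nonzero integer. So $f\ge1$ at some point of $S_X$, and $f(x^*)\ge1/(2m)\ge\gamma D$.

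Suppose $|t|\ge1$. Evaluating $f$ at the row points and using (6), we get

$$\|Xb+th-y\mathbf 1\|_1\le2mf(x^*)+2\sigma\ell m=O(\ell^2m)\,f(x^*).$$

By Lemma 17, $f(x^*)\ge\rho:=c\sqrt d/\ell^2$ for an absolute constant $c>0$. Lemma 7 gives the result, since $\ln(\gamma T/(\rho+1))=\Omega(m/\log m)$. □

*Proof of Theorem 15.* Let $m=\lfloor n/\log^2n\rfloor$. Let $d$ be the largest integer for which $p|Z|\le1$, where $|Z|=2^{3\ell+3}\sum_{i\le d}\binom mi$. For large $n$,

$$\frac L{2\log n}\le d\le L,\qquad p\binom md\ge m^{-O(1)}.$$

In particular $\log^5m\le d\le m/4$.

By Lemma 16 there are at least $(6m)^{-m}\binom md^m$ good matrices. At most $m!$ of them give the same set $S_X$. In a given face, each event $S\cap Z=S_X$ has probability at least $p^{m+3\ell+2}/4$, and distinct sets give disjoint events. So the face satisfies the hypothesis of Lemma 18 with probability at least

$$\frac14\left(\frac{p\binom md}{6m^2}\right)^mp^{3\ell+2}\ \ge\ 2^{-O((m+L)\log n)}=2^{-o(n)}.$$

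There are at least $2^{n/2}$ disjoint parallel faces, so w.h.p. one of them satisfies it. Lemma 18 gives the bound. □

*Proof of Theorem 2.* In the stated range $L\ge\log n$ for large $n$, so Theorem 12 gives the upper bound. Theorem 13 gives the lower bound $\Omega(L^{3/2})$. For the other term there are three cases.

- If $L\le\log^7n$, Corollary 11 gives $\Omega(n/L)$, and $n/L\ge n\sqrt L/\log^{11}n$.
- If $\log^7n\le L\le n/\log^3n$, Theorem 15 applies.
- If $L\ge n/\log^3n$, then $L^{3/2}\ge n\sqrt L/\log^3n$. □

The bounds in Theorem 2 differ by logarithmic factors, which we have not optimized. In particular, we leave open whether $\mathrm{rk}(S)=\Theta(n^{3/2})$ w.h.p. for $p=2^{-n/2}$.
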